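\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round,authoryear]{natbib}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Ent}{\mathcal{E}}
\newcommand{\Ly}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fr}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Approximate Welfare Decentralization under\\
Substitutes Entry with Many Goods}
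\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether errors in the gross-substitutes condition are magnified by the
number $m$ of indivisible goods. Preferences are quasilinear, markets must
clear exactly at anonymous item prices, and an outcome is judged by the
agents' total regret. Suppose that the valuations satisfy Murota's
cardinality-constrained multiple exchange property up to additive errors that
sum to $\sigma$. We prove that some outcome has total regret
$O(\sigma\log^{32}(2m))$. The bound involves neither the number of agents nor
the size of their values, so it survives the entry of any population of
gross-substitutes buyers. A factor of order $\log m$ is necessary. A second
theorem uses only an approximate form of the Kelso--Crawford condition. If its
errors sum to at most a fraction $\varepsilon\le1/2$ of maximal welfare, then
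regret can be held to a fraction $O((\varepsilon\log(1/\varepsilon))^{1/3})$
of that welfare, for any number of goods and agents. Applied to the canonical
entrant of Yang (2026), this theorem yields the Kalton--Roberts theorem on
nearly additive set functions.
\end{abstract}

\section{Introduction}

Conditions for equilibrium existence with indivisible goods are exact, and
valuations seldom meet them exactly. This matters especially in a market that
is open to entry, because a newcomer may expose a violation that was harmless
among the incumbents. How much can a small violation then cost?

The exact theory has two benchmarks. \citet{Yang2026} shows that equilibrium
survives every possible entrant if and only if the incumbents' aggregate
welfare valuation is additive. If incumbents and entrants all have
gross-substitutes valuations, equilibrium always exists
\citep{KelsoCrawford1982,GulStacchetti1999}. Yang proposes restricted entry
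and approximate robustness as the next questions. We take up the two together.

His canonical entrant shows where the difficulty lies. An incumbent with
valuation $v$ on a set $A$ of goods meets an entrant with valuation
$v^\dagger(S)=v(A)-v(A\setminus S)$. This economy is close to equilibrium
precisely when $v$ is uniformly close to an additive function. Now suppose
that $v$ is additive on every pair of disjoint bundles up to a small error.
Both agents then satisfy the substitutes conditions up to a small error. To
conclude that their economy is close to equilibrium, however many goods it
has, one needs the theorem of \citet{KaltonRoberts1983}, whose proof uses
expander graphs. A robust existence theorem for substitutes must handle this
case. In particular, it cannot afford to pay the error once for each good.

We measure distance from equilibrium by $\Gamma$, the least total regret of an
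allocation of all goods at anonymous item prices. We measure distance from
substitutability by the \emph{exchange defect}. It is the largest unavoidable
loss when a set of goods is moved from one bundle to another and at most as
many goods may be moved back. Let $\sigma$ be the sum of the agents' exchange
defects and $m$ the number of goods. Our main result is
\[
\boxed{\;\Gamma\le C\,\sigma\,\log^{32}(2m)\;}
\]
for an absolute constant $C$.

The paper makes three contributions. The first is this bound. A
gross-substitutes buyer has zero defect, so the incumbents' bound remains
valid after any number of such buyers enter, however large their values are.
The second is an example in which one such entrant raises $\Gamma$ from zero
to order $\sigma\log m$. The worst-case ratio $\Gamma/\sigma$ is therefore
polylogarithmic in $m$, although we do not determine the exponent. The third
is a bound with no dependence on $m$. It uses a smaller defect $\kappa$,
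defined by the response of demand to price increases. If $\kappa$ is at most a
fraction $\varepsilon\le1/2$ of maximal welfare, then $\Gamma$ is at most a
fraction $O((\varepsilon\log(1/\varepsilon))^{1/3})$ of it. This statement
implies both the Kelso--Crawford existence theorem and the Kalton--Roberts
theorem.

The proof of the main result rounds an optimal fractional allocation by moving
many goods at once. We represent the nearly costless changes in each agent's
consumption by flows in a network. We join these networks through the
market-clearing constraints, and find a circulation that moves a substantial
part of the allocation toward integrality. The defect is paid once for the
whole circulation.

Section~\ref{sec:model} gives the model and the lower bound, and
Section~\ref{sec:prelim} derives two consequences of small defects.
Section~\ref{sec:network} constructs the networks and the circulation.
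Sections~\ref{sec:main} and~\ref{sec:uniform} prove the two upper bounds.
Section~\ref{sec:welfare} applies them to entry.
Section~\ref{sec:existing} discusses earlier work, and
Section~\ref{sec:conclusion} lists what remains open.

\section{Model and population entry}
\label{sec:model}

An economy $\M=\langle N,A;(v_i)_{i\in N}\rangle$ has a finite nonempty set
$N$ of agents and a set $A$ of $m\ge1$ goods, each in unit supply. Valuations
$v_i:2^A\to\R_+$ are monotone and vanish at $\varnothing$. For $p\in\R^A$, put
\[
p(X)=\sum_{a\in X}p_a,\qquad
u_i(X;p)=v_i(X)-p(X),\qquad
V_i(p)=\max_{X\subseteq A}u_i(X;p).
\]
The set of maximizers is $D_i(p)$. We drop the index when discussing one
valuation. An allocation is a partition $(X_i)_{i\in N}$ of $A$, with empty
parts allowed, and $W(\M)$ is the maximal welfare $\sum_iv_i(X_i)$. Adding a
finite population $\Ent$ of entrants gives the economy $\M\oplus\Ent$. We write
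$\log$ for the logarithm to base $2$. All constants, including those in
$O(\cdot)$, are absolute.

The \emph{regret} of agent $i$ from bundle $X$ at prices $p$ is
$V_i(p)-u_i(X;p)$. The total regret of an allocation is
\[
\Ly(p)-\sum_{i}v_i(X_i),
\qquad\text{where}\quad
\Ly(p):=p(A)+\sum_iV_i(p).
\]
Its minimum over prices and allocations is the \emph{equilibrium gap}
\[
\Gamma(\M):=\min_p\Ly(p)-W(\M).
\]
A competitive equilibrium exists exactly when $\Gamma(\M)=0$.

A \emph{fractional allocation} gives each agent a lottery over bundles, so
that every good has total probability one. By linear-programming duality,
$\min_p\Ly(p)$ is the maximal expected welfare of a fractional allocation
\citep{BikhchandaniMamer1997}. An optimal fractional allocation uses only
bundles that are demanded at every minimizer of $\Ly$.

\begin{definition}[Defects]
\label{def:defects}
The \emph{exchange defect} $\sigma(v)$ is the least $\sigma\ge0$ such that,
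for all bundles $X,Y$ and all $I\subseteq X\setminus Y$, some
$J\subseteq Y\setminus X$ with $|J|\le|I|$ satisfies
\begin{equation}
\label{eq:exchange}
v(X)+v(Y)\le v(X')+v(Y')+\sigma,
\quad X'=(X\setminus I)\cup J,\quad Y'=(Y\setminus J)\cup I.
\end{equation}
Let $r(T;p)=V(p)-\max_{X\supseteq T}u(X;p)$ be the cost of having to keep the
goods in $T$. The \emph{retention defect} $\kappa(v)$ is the least
$\kappa\ge0$ such that
\[
r(T;q)\le r(T;p)+\kappa
\qquad\text{whenever $p\le q$ and $p,q$ agree on $T$.}
\]
For an economy, $\sigma(\M)=\sum_i\sigma(v_i)$ and
$\kappa(\M)=\sum_i\kappa(v_i)$.
\end{definition}

The gross-substitutes condition says that $r(T;p)=0$ implies $r(T;q)=0$ for
such $p$ and $q$. It holds if and only if $\sigma(v)=0$, by
\citet{FujishigeYang2003} and \citet[Corollary~1]{Murota2018}. We show below
that $\kappa(v)\le\sigma(v)$, so it is also equivalent to $\kappa(v)=0$. Both
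defects concern sets of goods. Violations that can occur simultaneously on
different goods therefore add up within the defect.

\begin{example}[Entry may magnify a defect logarithmically]
\label{ex:lower}
Divide $m=k^2$ goods into groups $G_1,\dots,G_k$ of size $k\ge2$. The only
incumbent has valuation
\[
v(X)=\log(1+n_X),\qquad n_X=\max_j|X\cap G_j|.
\]
By herself she is in equilibrium at zero prices.

We check that $\sigma(v)\le2$. Replacing $n$ by $\lfloor n/2\rfloor$ lowers
$\log(1+n)$ by at most one. If $n_{X\setminus I}\ge\lfloor n_X/2\rfloor$, take
$J=\varnothing$. Otherwise $n_I\ge\lfloor n_X/2\rfloor$. Choose
$\lfloor\min(n_X,n_Y)/2\rfloor$ goods of $Y$ from a group attaining $n_Y$, and
let $J$ consist of those outside $X$. Then $|J|\le|I|$, and $X'$ contains all
the chosen goods. Also $n_{Y'}\ge\lfloor\max(n_X,n_Y)/2\rfloor$, because $Y'$
contains both $I$ and $Y\setminus J$. This gives \eqref{eq:exchange} with
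$\sigma=2$.

Put $M=\log(k+1)$ and add an entrant with valuation
\[
w(X)=M\sum_j\min\{|X\cap G_j|,k-1\}.
\]
This multiple of a matroid rank function satisfies gross substitutes. Giving
the incumbent two goods from one group costs the entrant at least $M$, so
maximal welfare is $Mk(k-1)+1$. A fractional allocation can give the incumbent
a uniformly random group, and the entrant all but one uniformly random good of
each group. Its welfare is $Mk(k-1)+M$. After entry, therefore,
\[
\Gamma\ge M-1\ge\tfrac12\log m-1,
\qquad\text{while}\qquad \sigma\le2.
\]
\end{example}

\section{Two preliminary observations}
\label{sec:prelim}

The first observation concerns values, and the second concerns prices.

\begin{lemma}[Marginal values]
\label{lem:marginal}
Every valuation satisfies $\kappa(v)\le\sigma(v)$. If $S\subseteq T$ and $D$ is
disjoint from $T$, then
\begin{equation}
\label{eq:marginal}
v(T\cup D)-v(T)\le v(S\cup D)-v(S)+\kappa(v).
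\end{equation}
If $R_1,\dots,R_k$ are pairwise disjoint, then for every bundle $X$,
\begin{equation}
\label{eq:removal}
\frac1k\sum_{j=1}^kv(X\setminus R_j)\ge\Bigl(1-\frac1k\Bigr)v(X)-\kappa(v).
\end{equation}
\end{lemma}

\begin{proof}
Let $p\le q$ agree on $T$. Let $X$ be a best superset of $T$ at $p$, let
$Y\in D(q)$, and apply \eqref{eq:exchange} with $I=T\setminus Y$. Then
$Y'\supseteq T$ and
\[
V(p)+u(Y';q)\ge u(X';p)+u(Y';q)\ge u(X;p)+V(q)-\sigma(v).
\]
Hence $r(T;q)\le r(T;p)+\sigma(v)$.

For \eqref{eq:marginal}, price the goods in $T$ at zero and all others at
$M>v(A)$. The cost of keeping $D$ is $v(T)-v(T\cup D)+M|D|$. Raising the prices
on $T\setminus S$ to $M$ changes it to $v(S)-v(S\cup D)+M|D|$, and the increase
is at most $\kappa(v)$.

For \eqref{eq:removal}, we may assume $R_j\subseteq X$. By
\eqref{eq:marginal},
\[
v(X)-v(X\setminus R_j)\le
v(R_1\cup\dots\cup R_j)-v(R_1\cup\dots\cup R_{j-1})+\kappa(v).
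\]
Sum over $j$.
\end{proof}

Let $\bar A=A\cup\{0\}$, where the new element $0$ stands for buying nothing.
For $h\in\R^{\bar A}$, define the price vector $[h]\in\R^A$ by
$[h]_a=h_a-h_0$. The symbols $\vee$ and $\wedge$ denote coordinatewise maximum
and minimum.

\begin{lemma}[Indirect utility]
\label{lem:indirect}
For all $h,h'\in\R^{\bar A}$,
\[
V([h\vee h'])+V([h\wedge h'])\le V([h])+V([h'])+\sigma(v).
\]
\end{lemma}

\begin{proof}
We may assume $\alpha=h'_0-h_0\ge0$. Put $p=[h]$, $q=[h']$, and
$\delta_a=h_a-h'_a$ for $a\in A$. Then $p_a-q_a=\delta_a+\alpha$,
$[h\wedge h']=p-\delta^+$, and $[h\vee h']=q+\delta^+$. Take
$X\in D(p-\delta^+)$ and $Y\in D(q+\delta^+)$, and apply \eqref{eq:exchange}
with $I=\{a\in X\setminus Y:\delta_a>0\}$. Since $|J|\le|I|$,
\begin{align*}
p(X')+q(Y')
&\le p(X)+q(Y)-\delta^+(X\setminus Y)+\delta^+(Y\setminus X)\\
&=(p-\delta^+)(X)+(q+\delta^+)(Y).
\end{align*}
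Thus $u(X';p)+u(Y';q)\ge V(p-\delta^+)+V(q+\delta^+)-\sigma(v)$.
\end{proof}

\section{The exchange network}
\label{sec:network}

In this section and the next, $\ell=\log(2m)$, and $\fr{t}$ is the distance
from $t\in\R$ to the nearest integer.

We attach a network to each fractional demand. Its capacities are large enough
to account for every fractional quantity. They are also small enough that
flows through the network cost the agent little.

\begin{lemma}[Exchange network]
\label{lem:network}
There is a constant $C_0\ge2$ for which the following holds with
$L=C_0\ell^{12}$. Let $\sigma>0$, $\sigma\ge\sigma(v)$, and
$\sigma\le R\le m^7\sigma$, where $m\ge2$. Let $x$ be the mean of $\one_X$
under a lottery on $D(p)$. Then there are capacities $c_{ab}\ge0$ on the
unordered pairs of $\bar A$ such that
\begin{equation}
\label{eq:cuts}
\sum_{a\in S,\ b\in\bar A\setminus S}c_{ab}\ge\fr{x(S)}
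\qquad\text{for every }S\subseteq A,
\end{equation}
and, for every $h\in[-R,R]^A$ extended by $h_0=0$,
\begin{equation}
\label{eq:cheap}
\sum_{\{a,b\}}c_{ab}|h_a-h_b|
\le L\bigl(V(p+h)-V(p)+x\cdot h+\sigma\bigr).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: Reduction to a transport problem.}
Fix $X,Y\in D(p)$. Let $g=\one_X-\one_Y$ on $A$ and $g_0=|Y|-|X|$. The
coordinates of $g$ sum to zero, and $\|g\|_1\le2m$. On $\R^{\bar A}$ define
\[
B(h)=V(p+[h])-V(p)+\tfrac12(\one_X+\one_Y)\cdot[h].
\]
The function $B$ is convex, vanishes at $0$, and is unchanged when a constant
is added to all coordinates. Since $X$ and $Y$ are demanded at $p$, and by
Lemma~\ref{lem:indirect},
\begin{equation}
\label{eq:B}
B(h)\ge\tfrac12|g\cdot h|,
\qquad
B(h\vee h')+B(h\wedge h')\le B(h)+B(h')+\sigma.
\end{equation}

Let $H=\{h\in[-R,R]^{\bar A}:h_0=0\}$. Let $\mathcal C$ be the set of capacity
vectors, with entries in $[0,m]$, under which the cut around each
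$S\subseteq A$ has capacity at least $|g(S)|$. It suffices to find
$c\in\mathcal C$ with $\sum c_{ab}|h_a-h_b|\le L(B(h)+\sigma)$ on $H$. Indeed,
draw $X$ and $Y$ independently from the lottery and average these capacities.
This gives \eqref{eq:cheap}, and it gives \eqref{eq:cuts} because
\[
\E|g(S)|\ge\E\bigl||X\cap S|-x(S)\bigr|\ge\fr{x(S)}.
\]

Both $\mathcal C$ and $H$ are compact, and $\mathcal C$ is convex. By the
minimax theorem, we may therefore fix a probability distribution $\pi$ on $H$,
put
\[
d(a,b)=\E_\pi|h_a-h_b|,\qquad \beta=\E_\pi B(h)+\sigma,
\]
and seek $c\in\mathcal C$ with $\sum c_{ab}d(a,b)\le L\beta$. Any plan that
transports $g^+$ to $g^-$ defines an element of $\mathcal C$. By transport
duality, it remains to prove
\begin{equation}
\label{eq:transport}
g\cdot\varphi=O(\ell^{12}\beta)
\qquad\text{whenever }|\varphi_a-\varphi_b|\le d(a,b)\text{ for all }a,b.
\end{equation}

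\emph{Step 2: A few price directions suffice.}
Let $n=\lceil\log(mR/\sigma)\rceil=O(\ell)$. Fix $a,b$, and let $z_t$ be the
largest $z$ with $\Pr_\pi(|h_a-h_b|\ge z)\ge2^{-t}$. Integrating the quantile
function gives
\[
d(a,b)\le2\sigma/m+\sum_{t=1}^n2^{-t}z_t.
\]
Draw $2^t$ independent vectors from $\pi$, replace each by $0$ independently
with probability $1/2$, and let $h\in H$ be their average. Convexity gives
$\E B(h)\le\beta$. With probability at least $1/2$, one of the drawn vectors
separates $a$ and $b$ by at least $z_t$. Conditioning on everything except the
coin of the first such vector shows that
$\Pr(|h_a-h_b|\ge2^{-t-1}z_t)\ge1/4$.

Repeat this experiment $O(\ell)$ times for each $t\le n$. A union bound over
pairs and Markov's inequality yield $k=O(\ell^2)$ vectors
$h^1,\dots,h^k\in H$ with
\[
\sum_jB(h^j)\le2k\beta,
\qquad
d(a,b)\le2\sigma/m+2n\max_j|h^j_a-h^j_b|\quad\text{for all }a,b.
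\]
Put $\iota_j=h^j/(2k)$, and map $a\in\bar A$ to the point
$\iota(a)=(\iota_1(a),\dots,\iota_k(a))$ of $[-R/2,R/2]^k$. Give $\R^k$ the
supremum norm. For $\varphi$ as in \eqref{eq:transport}, the function
$z\mapsto\min_b\{\varphi_b+4nk\|z-\iota(b)\|_\infty\}$ is $4nk$-Lipschitz, and
its value at $\iota(a)$ is within $2\sigma/m$ of $\varphi_a$. Since
$nk=O(\ell^3)$, it suffices to prove
\begin{equation}
\label{eq:lipschitz}
|g\cdot(f\circ\iota)|=O(\ell^9\beta)
\qquad\text{for every $1$-Lipschitz }f:\R^k\to\R.
\end{equation}
After subtracting $f(0)$ and truncating, we may assume $|f|\le R$.

\emph{Step 3: Folding.}
Let $P=\sum_j\iota_j$ and $s(u)=B(P+u)+B(P-u)$ for $u\in\R^{\bar A}$. The
function $s$ is even and is unchanged by adding constants. By \eqref{eq:B},
\begin{equation}
\label{eq:s}
s(u)\ge|g\cdot u|,
\qquad
s(u\vee u')+s(u\wedge u')\le s(u)+s(u')+2\sigma.
\end{equation}
Taking $u'=-u$ gives $s(|u|)\le s(u)+\sigma$. The vectors $P\pm\iota_j$ are
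convex combinations of $0,h^1,\dots,h^k$, and convexity gives
$s(\iota_j)\le\frac1k\sum_iB(h^i)\le2\beta$.

Put $\Delta_t=2^{-t}R$. For every $\tau\in\R$ and $-1\le t\le n$, we claim that
\begin{equation}
\label{eq:wave}
s\bigl(\dist(\iota_j-\tau,\Delta_t\Z)\bigr)\le2\beta+(t+2)\sigma=O(\ell\beta),
\end{equation}
where distance is taken coordinatewise. The coordinates of $\iota_j$ lie in an
interval of length $R$. For $t=-1$, the vector in question is therefore a
constant plus $\pm|\iota_j-\alpha|$ for some $\alpha\in\R$. The inductive step
follows from
\[
\dist(z,\Delta\Z)=\Delta/2-\bigl|\dist(z,2\Delta\Z)-\Delta/2\bigr|.
\]

Now fix $0\le t\le n$ and $\tau\in\R^k$. The grid $\tau+\Delta_t\Z^k$ divides
$\R^k$ into half-open cubes. Let
\[
\chi=\bigwedge_{j=1}^k\dist(\iota_j-\tau_j,\Delta_t\Z),
\]
so that $\chi_a$ is the distance from $\iota(a)$ to the boundary of its cube.
By \eqref{eq:s}, \eqref{eq:wave} and $s\ge0$, we have $s(\chi)=O(\ell^3\beta)$.

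For each $j\le k$ and $\Delta\in\{\Delta_0,\dots,\Delta_t\}$, consider
\[
\epsilon=(-1)^{\lfloor(\iota_j-\tau_j)/\Delta\rfloor}\in\{\pm1\}^{\bar A},
\qquad
w=\dist(\iota_j-\tau_j+\Delta/2,2\Delta\Z)-\Delta/2.
\]
With products taken coordinatewise,
$w=\epsilon\dist(\iota_j-\tau_j,\Delta\Z)$. Thus $|w|\ge\chi$ and
$\epsilon\chi=(w\wedge\chi)\vee(-\chi)$, which gives
$s(\epsilon\chi)=O(\ell^3\beta)$. List these sign vectors as
$\epsilon_1,\dots,\epsilon_r$, where $r=k(t+1)=O(\ell^3)$. Their values at $a$
determine the cube containing $\iota(a)$. Indeed, they give each coordinate of
the cube's index modulo $2^{t+1}$, and that coordinate ranges over at most
$2^t+1$ consecutive integers.

\emph{Step 4: Arbitrary signs on the cubes.}
This step adapts an argument of \citet{Razborov1992}. For
$\eta\in\{\pm1\}^{\bar A}$, put $M(\eta)=s(\eta\chi)$. The function $M$ is even
and nonnegative, and it satisfies the second inequality in \eqref{eq:s}. Call
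a random sign vector \emph{uniform of order $j$} if it has the distribution of
$\psi(\epsilon_1,\dots,\epsilon_j)$, where $\psi$ is a uniformly random map
$\{\pm1\}^j\to\{\pm1\}$. Let $e_j$ be the expectation of $M$ at such a vector.
Then $e_0=s(\chi)$.

Let $\zeta_0,\zeta_1$ be independent and uniform of order $j$, and write
$\epsilon=\epsilon_{j+1}$. Each of
\[
\zeta=(\zeta_0\wedge\epsilon)\vee(\zeta_1\wedge-\epsilon),
\qquad
\zeta'=(\zeta_0\vee\epsilon)\wedge(\zeta_1\vee-\epsilon)
\]
equals one of $\zeta_0,\zeta_1$ where $\epsilon=1$ and the other where
$\epsilon=-1$. Each is therefore uniform of order $j+1$. Moreover,
\begin{align*}
M(\zeta)+M(\zeta')
&\le M(\zeta_0\wedge\epsilon)+M(\zeta_1\wedge-\epsilon)
+M(\zeta_0\vee\epsilon)+M(\zeta_1\vee-\epsilon)+4\sigma\\
&\le M(\zeta_0)+M(\zeta_1)+2M(\epsilon)+8\sigma.
\end{align*}
Hence $e_{j+1}\le e_j+O(\ell^3\beta)$, and $e_r=O(\ell^6\beta)$.

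Let $\eta$ be any sign vector that depends only on the cube. If $\zeta$ is
uniform of order $r$, so is $\zeta''=\eta\zeta$, and
$\eta=(\zeta\wedge\zeta'')\vee-(\zeta\vee\zeta'')$. It follows that
$M(\eta)\le M(\zeta)+M(\zeta'')+4\sigma$, and hence
$M(\eta)\le2e_r+4\sigma$. Choosing $\eta$ to maximize $g\cdot(\eta\chi)$ gives
\begin{equation}
\label{eq:cubes}
\sum_{\text{cubes }Q}\Bigl|\sum_{a:\,\iota(a)\in Q}g_a\chi_a\Bigr|
=O(\ell^6\beta).
\end{equation}

\emph{Step 5: Summing over scales.}
Let $K_t$ denote convolution with the probability density on $\R^k$ that is
proportional to $(\Delta_t/2-\|z\|_\infty)^+$. Draw $\tau$ uniformly from
$[0,\Delta_t)^k$, and let $o(a)$ be the center of the cube containing
$\iota(a)$. Then $\iota(a)-o(a)$ is uniform on a centered cube of side
$\Delta_t$. Also $\chi_a=\Delta_t/2-\|\iota(a)-o(a)\|_\infty$, which has mean
$\Delta_t/(2k+2)$. For every bounded continuous $\psi$, therefore,
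\[
(K_t\psi)(\iota(a))=\frac{2k+2}{\Delta_t}\,\E_\tau\bigl[\chi_a\psi(o(a))\bigr].
\]
Together with \eqref{eq:cubes}, this yields
\begin{equation}
\label{eq:smooth}
|g\cdot((K_t\psi)\circ\iota)|\le O(\ell^8\beta)\,\|\psi\|_\infty/\Delta_t.
\end{equation}
Convolutions commute, so
\[
f=K_0f+\sum_{t=1}^n\bigl[K_t(f-K_{t-1}f)-K_{t-1}(f-K_tf)\bigr]+(f-K_nf).
\]
We have $\|f\|_\infty\le\Delta_0$ and $\|f-K_tf\|_\infty\le\Delta_t/2$. By
\eqref{eq:smooth}, each of the first $2n+1$ terms contributes
$O(\ell^8\beta)$ to $|g\cdot(f\circ\iota)|$. The last contributes at most
$m\Delta_n\le\sigma$. This proves \eqref{eq:lipschitz}.
\end{proof}

We next show that circulations which move one edge at a time can be replaced
by one that moves many edges. Orient the edges of a graph arbitrarily. A
\emph{circulation} is a real vector on the edges with zero net outflow at
every vertex. It is \emph{feasible} for capacities $c$ if $|y_e|\le c_e$ for
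every edge $e$.

We use the following theorem of \citet[Theorem~1.5]{SchildEtAl2018}. Consider
a graph with $n$ vertices, edge--vertex incidence matrix $\mathsf B$, and a
positive diagonal matrix $\mathsf C$ of edge weights. Let $\Pi$ be the
orthogonal projection onto the range of $\mathsf C^{1/2}\mathsf B$, and let
$|\Pi|$ be its entrywise absolute value. Then, in the spectral norm,
\begin{equation}
\label{eq:SRS}
\bigl\||\Pi|\bigr\|=O(\log^2n).
\end{equation}

\begin{lemma}[Simultaneous movement]
\label{lem:circulation}
Consider a capacitated simple graph with at most $E$ edges, where $E\ge2$.
Suppose that for each edge $e$, some feasible circulation has
$|y_e|\ge t_e\ge0$. For any weights $\omega_e\ge0$, there is a feasible
circulation $y$ with
\[
\sum_e\omega_et_e^2\le O(\log^7E)\sum_e\omega_ey_e^2.
\]
\end{lemma}

\begin{proof}
Delete edges of capacity zero and isolated vertices. We may assume that a
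nonzero circulation exists. Let the columns of $Z$ be a basis of the
circulations, let $\Omega=\diag(\omega)$, and let $\Theta$ be the maximum of
$\sum_e\omega_ey_e^2$ over feasible circulations.

Consider the semidefinite program that maximizes
$\sum_e\omega_e(ZSZ^\top)_{ee}$ subject to $S\succeq0$ and
$(ZSZ^\top)_{ee}\le c_e^2$. For feasible $S$, a centered Gaussian circulation
$y$ with covariance $ZSZ^\top$ satisfies
\[
\E\sum_e\omega_ey_e^2\le\Theta\,\E\max_e(y_e/c_e)^2=O(\Theta\log E).
\]
The program is strictly feasible. Duality gives $r\ge0$ with
\[
Z^\top\Omega Z\preceq Z^\top\diag(r)Z,
\qquad
\sum_er_ec_e^2=O(\Theta\log E).
\]
It suffices to show that the first of these relations implies
\begin{equation}
\label{eq:resistance}
\sum_e\omega_et_e^2\le O(\log^6E)\sum_er_ec_e^2.
\end{equation}
By continuity, we may assume $r>0$.

For $z\ge0$, put
\[
D_z=\diag(r+z\omega),\qquad
M_z=Z(Z^\top D_zZ)^{-1}Z^\top,\qquad
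T_z=\Omega^{1/2}M_zD_0^{1/2}.
\]
Every circulation satisfies $y=M_0D_0y$. Applying this to the circulation
given for edge $e$ yields
$\sqrt{\omega_e}\,t_e\le\sum_f|T_0(e,f)|\sqrt{r_f}\,c_f$. Thus
\eqref{eq:resistance} follows once we prove $\||T_0|\|=O(\log^3E)$.

The matrix $D_z^{1/2}M_zD_z^{1/2}$ equals $I-\Pi$, where $\Pi$ is the
projection in \eqref{eq:SRS} for $\mathsf C=D_z^{-1}$. For $z>0$ we have
$|T_z|\le z^{-1/2}|I-\Pi|$ entrywise, so
$\||T_z|\|=O(z^{-1/2}\log^2E)$. We extend this estimate to $z=0$ by polynomial
approximation.

Choose the basis so that $Z^\top D_0Z=I$. Then $G=Z^\top\Omega Z\preceq I$, and
\[
T_z=\sum_{j\ge0}(-z)^j\,\Omega^{1/2}ZG^jZ^\top D_0^{1/2}
\qquad(0\le z<1).
\]
Each coefficient has spectral norm at most $1$, and hence Frobenius norm at
most $\sqrt E$. Take nonnegative unit vectors $u,w$ with
$u^\top|T_0|w=\||T_0|\|$, and define
\[
a(z)=\sum_{e,f}u_ew_f\operatorname{sign}(T_0(e,f))\,T_z(e,f).
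\]
Then $a(0)=\||T_0|\|$ and $|a(z)|\le\||T_z|\|$. The Taylor coefficients of $a$
are at most $\sqrt E$ in absolute value. Its Taylor polynomial $P$ of degree
$d=\lceil\log E\rceil$ is therefore within $1$ of $a$ on $[0,1/2]$. On that
interval, Markov's inequality for polynomials gives
$\max|P'|\le4d^2\max|P|$. With $z_0=1/(8d^2)$, it follows that
\[
a(0)\le\max_{[0,1/2]}|P|\le2\max_{[z_0,1/2]}|P|
=O(d\log^2E)=O(\log^3E).\qedhere
\]
\end{proof}

\section{Polylogarithmic robustness}
\label{sec:main}

We can now bound the equilibrium gap by the exchange defect.

\begin{theorem}[Polylogarithmic robustness]
\label{thm:main}
There is an absolute constant $C$ such that every economy $\M$ with $m$ goods
satisfies
\[
\Gamma(\M)\le C\,\sigma(\M)\log^{32}(2m).
\]
\end{theorem}

\begin{proof}
Adding goods that affect no valuation changes neither $\Gamma(\M)$ nor
$\sigma(\M)$. We may therefore assume that $m$ exceeds a large absolute
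constant. Fix any $\sigma>\sigma(\M)$. We prove $\Gamma(\M)=O(\ell^{32}\sigma)$.

Let $p^*$ minimize $\Ly$, and take a basic optimal fractional allocation. Its
linear program has $|N|+m$ equality constraints, so the set $N'$ of agents who
randomize has at most $m$ members. Every other agent keeps her bundle, which
she demands at $p^*$. For $i\in N'$, let $x_i^*$ be expected consumption, and
put
\[
\mathcal X=\Bigl\{x\in[0,1]^{N'\times A}:
\sum_{i\in N'}x_i=\sum_{i\in N'}x_i^*\Bigr\}.
\]
The vector $\sum_{i\in N'}x_i^*$ has entries in $\{0,1\}$. From now on, $i$
ranges over $N'$. Put $\sigma_i=\sigma(v_i)+\sigma/m$ and $R=m^5\sigma$. Then
$\sum_i\sigma_i\le2\sigma$ and $\sigma_i\le2R\le m^7\sigma_i$.

\emph{Step 1: Choice of a fractional point.}
Define the penalized regret
\begin{align}
\rho_i(x_i)
&=\min_\mu\Bigl\{\E_\mu\bigl[V_i(p^*)-u_i(X;p^*)\bigr]
+R\,\|\E_\mu\one_X-x_i\|_1\Bigr\}\label{eq:rho1}\\
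&=\max_{h\in[-R,R]^A}\bigl\{V_i(p^*)-V_i(p^*+h)-x_i\cdot h\bigr\}.
\label{eq:rho2}
\end{align}
Here $\mu$ ranges over lotteries on bundles, and the two expressions agree by
the minimax theorem. Put
\[
\rho(x)=\sum_i\rho_i(x_i),
\qquad
\Phi(x)=\sum_{i,a}\sqrt{x_{ia}(1-x_{ia})}.
\]
Let $K=C_1\ell^{31}$, where the absolute constant $C_1$ is fixed in Step~3. Let
$x$ minimize
\begin{equation}
\label{eq:potential}
\rho(x)+11K\sigma\ln(1+\Phi(x))
\end{equation}
over $\mathcal X$. Since $\rho(x^*)=0$ and $\Phi\le m^2$,
\begin{equation}
\label{eq:rhobound}
\rho(x)=O(\ell^{32}\sigma).
\end{equation}

Choose a saddle point $(\mu_i,h_i)$ for $\rho_i(x_i)$, and let $\tilde x_i$ be
the mean of $\mu_i$. Then $\mu_i$ is supported on $D_i(p^*+h_i)$, and $h_i$
maximizes $(\tilde x_i-x_i)\cdot h$ over $[-R,R]^A$. For large $m$,
\begin{equation}
\label{eq:xi}
\xi:=\sum_i\|\tilde x_i-x_i\|_1\le\frac{\rho(x)}R\le\frac1{128m^4}.
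\end{equation}

\emph{Step 2: The market network.}
Apply Lemma~\ref{lem:network} to $v_i$, the prices $p^*+h_i$ and the point
$\tilde x_i$, with parameters $\sigma_i$ and $2R$. Call the capacities $c^i$.
Form a graph with a vertex $(i,a)$ for each agent and good, a vertex $a$ for
each good, and one vertex $0$ that serves as $(i,0)$ for every $i$. Join
$(i,a)$ to $(i,b)$ with capacity $c^i_{ab}/L$ for distinct $a,b\in\bar A$. For
$a\in A$, join $a$ to $(i,a)$ by a \emph{link} of capacity $\fr{x_{ia}}/L$. The
graph has $O(m^3)$ edges.

Let $y_{ia}$ be the flow from $a$ to $(i,a)$ in a feasible circulation. Then
$\sum_iy_i=0$ and $|y_{ia}|\le\fr{x_{ia}}/2$, so $x\pm y\in\mathcal X$. The
vector $y_i$ is the net outflow of a flow within the capacities $c^i/L$. For
$h\in[-R,R]^A$, inequality \eqref{eq:cheap} therefore gives
\begin{align*}
|y_i\cdot(h-h_i)|
&\le V_i(p^*+h)-V_i(p^*+h_i)+\tilde x_i\cdot(h-h_i)+\sigma_i\\
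&\le V_i(p^*+h)-V_i(p^*+h_i)+x_i\cdot(h-h_i)+\sigma_i.
\end{align*}
Substituting this in \eqref{eq:rho2} yields
$\rho_i(x_i\pm y_i)\le\rho_i(x_i)\mp y_i\cdot h_i+\sigma_i$. Hence
\begin{equation}
\label{eq:cost}
\tfrac12\bigl(\rho(x+y)+\rho(x-y)\bigr)\le\rho(x)+2\sigma.
\end{equation}

We next show that each link $e$ can carry
$t_e=(\fr{x_e}-\xi)^+/L$ in some feasible circulation. Consider a cut that
separates the ends of $e$, and let $U$ be its side not containing $0$. Put
$T=\{a\in A:a\in U\}$ and $S_i=\{a\in A:(i,a)\in U\}$. The links in the cut
correspond to the pairs $(i,a)$ with $a$ in exactly one of $S_i$ and $T$. Since
$\sum_ix_i(T)$ is an integer,
\[
\sum_i\bigl[x_i(S_i\setminus T)-x_i(T\setminus S_i)\bigr]
\equiv\sum_ix_i(S_i)\pmod1.
\]
The triangle inequality for $\fr{\cdot}$ now gives
\[
\fr{x_e}\le\sum_{e'\ne e}\fr{x_{e'}}+\sum_i\fr{\tilde x_i(S_i)}+\xi,
\]
where $e'$ ranges over the links in the cut. By \eqref{eq:cuts}, the edges of
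the cut other than $e$ have total capacity at least $t_e$. The max-flow
min-cut theorem provides a flow of value $t_e$ between the ends of $e$ that
avoids $e$. Returning it through $e$ gives the required circulation.

\emph{Step 3: The point $x$ is nearly integral.}
Suppose that $\Phi(x)>1/4$. Put $\omega_e=\fr{x_e}^{-3/2}$ on links with
$\fr{x_e}>2\xi$, and $\omega_e=0$ on all other edges. Put $t_e=0$ on edges that
are not links. By \eqref{eq:xi},
\[
\sum_e\omega_et_e^2
\ge\frac1{4L^2}\sum_{\fr{x_e}>2\xi}\sqrt{\fr{x_e}}
\ge\frac{\Phi(x)-m^2\sqrt{2\xi}}{4L^2}
\ge\frac{\Phi(x)}{8L^2}.
\]
Take the circulation given by Lemma~\ref{lem:circulation}. The second
derivative of $\sqrt{t(1-t)}$ is $-\frac14(t(1-t))^{-3/2}$. When $\omega_e>0$,
this is at most $-\omega_e/8$ for $|t-x_e|\le\fr{x_e}/2$. Therefore
\[
\tfrac12\bigl(\Phi(x+y)+\Phi(x-y)\bigr)
\le\Phi(x)-\frac1{16}\sum_e\omega_ey_e^2
\le\Bigl(1-\frac1K\Bigr)\Phi(x),
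\]
provided that $K$ is a sufficiently large constant multiple of $L^2\ell^7$.
This fixes $C_1$.

By concavity of the logarithm and $\Phi(x)>1/4$, the average of
$\ln(1+\Phi)$ at $x\pm y$ is at most $\ln(1+\Phi(x))-1/(5K)$. Together with
\eqref{eq:cost}, this shows that the average of \eqref{eq:potential} at
$x\pm y$ lies below its value at $x$ by at least $\sigma/5$. This contradicts
the choice of $x$. Thus $\Phi(x)\le1/4$.

\emph{Step 4: Rounding.}
We have $\sum_{i,a}\fr{x_{ia}}\le\Phi(x)\le1/4$. Round each coordinate of $x$
to the nearest integer, obtaining bundles $X_i$. The total quantity of each
good is an integer before and after rounding, and it changes by less than one.
The bundles $X_i$ therefore complete an allocation of $A$. Moreover,
\[
\Pr_{\mu_i}(X\ne X_i)\le\E_{\mu_i}\|\one_X-\one_{X_i}\|_1
=\|\tilde x_i-\one_{X_i}\|_1\le\tfrac14+\xi\le\tfrac12.
\]
Regrets are nonnegative, so by \eqref{eq:rho1} the regret from $X_i$ at $p^*$
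is at most $2\rho_i(x_i)$. The theorem follows from \eqref{eq:rhobound}.
\end{proof}

\section{Robustness uniform in the number of goods}
\label{sec:uniform}

Example~\ref{ex:lower} rules out a bound in terms of the defect alone. The
number of goods does disappear if we also tolerate regret equal to a small
share of welfare. For this purpose the retention defect is enough.

The proof is an ascending auction, and it needs two lemmas. The first limits
the number of agents who compete for any good. Its tree construction follows
the idea of the guiding graphs of \citet{Feige2009}.

\begin{lemma}[Limited competition]
\label{lem:sparse}
For every integer $k\ge300$, there are lotteries over bundles, one for each
agent, whose total expected value is at least
$(1-2/k)\min_p\Ly(p)-\kappa(\M)$. Each good has total probability at most one
and occurs in the lotteries of at most $2k^3$ agents.
\end{lemma}

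\begin{proof}
Put $K=k^3$ and $K'=K+k^2$. Take the bipartite tree whose vertices are
\emph{markets} and \emph{copies} of agents, in which each market is adjacent
to one copy of every agent and each copy to $k$ markets. Independently, every
copy draws $K$ bundles from its agent's lottery in an optimal fractional
allocation.

Fix a good $a$. The number $Z$ of bundles at a given market that contain $a$
is a sum of independent Bernoulli variables and has mean $K$. Call the market
\emph{overloaded} if $Z>K'$. We have $\E Z^4\le16K^4$, and Chernoff's bound
gives $\Pr(Z>K')\le e^{-k/3}$. By the Cauchy--Schwarz inequality,
\[
\theta:=k^2\,\E\bigl[Z^2\one_{\{Z>K'\}}\bigr]\le4k^8e^{-k/6}<1.
\]

Call an edge \emph{open} if its market is overloaded and its copy has drawn a
bundle containing $a$. The expected number of open paths of length $4j$ from a
given copy is at most $\theta^j$. To see this, test only the two path edges at
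every second market. These markets share no copy, so the tests are
independent. Each block of four edges allows at most $k^2$ choices of markets.
Summing the probability of its test over the two agents involved gives at most
$\E[Z^2\one_{\{Z>K'\}}]$. Hence all open components are almost surely finite.

Root each open component that has an edge at a uniformly chosen copy. Every
other copy in the component removes $a$ from its bundles at its parent market,
and only there. At an overloaded market, only one copy keeps $a$. At every
market, therefore, at most $K'$ bundles still contain $a$.

Do this for every good. The sets that a copy removes at its $k$ markets are
pairwise disjoint, and the construction is symmetric among these markets. By
\eqref{eq:removal}, the reduced bundles at a fixed market have expected total
value at least $K[(1-1/k)\min_p\Ly(p)-\kappa(\M)]$. Choose a realization with
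at least this value. Give each reduced bundle probability $1/K'$, and put each
agent's remaining probability on $\varnothing$.
\end{proof}

The second lemma tells a bidder how to raise prices. For $f:2^D\to\R$ and
$x\in[0,1]^D$, let $F(x)$ be the expected value of $f$ on a set that contains
each $a$ independently with probability $x_a$.

\begin{lemma}[Supporting bids]
\label{lem:bids}
Let $f:2^D\to\R_+$ be monotone with $f(\varnothing)=0$, and suppose that $f$
satisfies \eqref{eq:marginal} with error $\kappa$. For every integer
$\lambda\ge1$, there is $b\in\R_+^D$ such that $b(S)\le f(S)+\kappa$ for all
$S\subseteq D$, and
\[
f(D)\le4F(2^{-\lambda}\one)+64\lambda\,b(D)+24\lambda\kappa.
\]
\end{lemma}

\begin{proof}
Put $g=f(D)$ and $d=16\lambda$. We may assume that $g>4F(2^{-\lambda}\one)$
and $g>24\lambda\kappa$, since otherwise $b=0$ works. We first show that every
random set $R\subseteq D$ with $\Pr(a\in R)\le1/d$ for all $a$ satisfies
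\begin{equation}
\label{eq:survive}
\E f(D\setminus R)\ge g/2.
\end{equation}

Put independent copies $R_e$ of $R$ on the edges of the $d$-regular tree. For
each $a$, the edges with $a\in R_e$ almost surely form finite components,
because $(d-1)/d<1$. Root each component at a uniformly chosen vertex. On each
of its edges, assign $a$ to the endpoint farther from the root. For
$e=\{u,w\}$, this partitions $R_e$ into $R_{e,u}$ and $R_{e,w}$. The $d$ sets
$R_{e,u}$ at a vertex $u$ are pairwise disjoint and identically distributed.

For $0\le x'\le x\le x+z\le\one$, we have
\[
F(x+z)-F(x)\le F(x'+z)-F(x')+\kappa.
\]
This is \eqref{eq:marginal} applied to the sets $\{a:U_a\le x'_a\}$,
$\{a:U_a\le x_a\}$ and $\{a:U_a>1-z_a\}$, with the $U_a$ independent and
uniform on $[0,1]$. Fix $0<\theta\le1/2$. Let $\Delta(S)$ be the maximum of
$F(x+\theta\one_S)-F(x)$ over $x\ge\theta\one$ with $x+\theta\one_S\le\one$. For
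disjoint $S_1,\dots,S_d$, bound $\Delta(S_j)$ by taking
$x'=\theta\one_{S_1\cup\dots\cup S_{j-1}}$. The bounds telescope to
$\sum_j\Delta(S_j)\le g+d\kappa$. Thus $\E\Delta(R_{e,u})\le g/d+\kappa$.

Let $x^j$ equal $2^{-j}$ on $R_e$ and $1$ elsewhere. We pass from $x^j$ to
$x^{j-1}$ by adding $\theta=2^{-j}$ first on $R_{e,u}$ and then on $R_{e,w}$.
Summing over $j=1,\dots,\lambda$ gives
\[
g-\E F(x^\lambda)\le2\lambda(g/d+\kappa)=g/8+2\lambda\kappa.
\]
Also $F(x^\lambda)\le f(D\setminus R_e)+F(2^{-\lambda}\one)+\kappa$. These two
inequalities and our assumptions on $g$ prove \eqref{eq:survive}.

By \eqref{eq:survive}, no lottery on the sets $S$ with $f(S)<g/2$ omits each
good with probability at most $1/d$. The minimax theorem gives a probability
vector $\nu$ on $D$ with $\nu(D\setminus S)\ge1/d$ for all such $S$. Let $S_0$
maximize $\frac g4\nu(S)-f(S)$. Then $f(S_0)\le g/4$. Define $b=\frac g4\nu$
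outside $S_0$ and $b=0$ on $S_0$. We have $b(D)\ge g/(64\lambda)$, and the
choice of $S_0$ gives
\[
b(S)\le f(S\cup S_0)-f(S_0)\le f(S)+\kappa.\qedhere
\]
\end{proof}

\begin{theorem}[Uniform robustness]
\label{thm:uniform}
There is an absolute constant $C$ such that, for every economy $\M$ and every
integer $k\ge2$,
\[
\Gamma(\M)\le C\Bigl(\frac{W(\M)}k+\kappa(\M)\,k^2\log k\Bigr).
\]
If $\kappa(\M)\le\varepsilon W(\M)$ with $0<\varepsilon\le1/2$, then
$\Gamma(\M)\le C(\varepsilon\log(1/\varepsilon))^{1/3}\,W(\M)$.
\end{theorem}

\begin{proof}
The second assertion follows from the first, after enlarging $C$, by taking
$k=\lceil(\varepsilon\log(1/\varepsilon))^{-1/3}\rceil$. For the first, we may
assume $k\ge300$. Write $W=W(\M)$, $\kappa=\kappa(\M)$ and
$\kappa_i=\kappa(v_i)$, and put
\[
\lambda=\lceil7\log k\rceil,\qquad T=\lambda k^2,\qquad \bar W=W+2T\kappa.
\]
Take the lotteries of Lemma~\ref{lem:sparse}, and let $U_i$ be the set of goods
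that occur in the lottery of agent $i$.

\emph{Step 1: The auction.}
Initially no good is held or locked, and all posted prices are zero. The
\emph{personal price} of a good for agent $i$ is the price at which she bought
it, if she holds it. Otherwise it is the posted price, if the good is unlocked
and belongs to $U_i$. In the remaining cases it is \emph{prohibitive}, meaning
a fixed number above all values and all posted prices that can occur.

There are $T$ rounds, and in each the agents move one after another. At her
turn in round $t$, agent $i$ holds a set $H_{it}$ and faces personal prices
$\pi_{it}$. She chooses a best superset $X_{it}$ of $H_{it}$ and buys
$D_{it}=X_{it}\setminus H_{it}$ at the posted prices, displacing any previous
holders. For $S\subseteq D_{it}$, put
\[
f_{it}(S)=v_i(H_{it}\cup S)-v_i(H_{it}),\qquad g_{it}=f_{it}(D_{it}).
\]
Let $b_{it}$ be given by Lemma~\ref{lem:bids} for $f_{it}$. Posted prices rise
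by $b_{it}/k$. Finally, each good in $D_{it}$ is locked independently with
probability $2^{-\lambda}$. A locked good never changes hands again.

Personal prices never fall, and they stay constant on goods that an agent
keeps. Since $H_{i1}=\varnothing$ and $H_{i,t+1}\subseteq X_{it}$, the
definition of $\kappa_i$ gives, by induction,
\begin{equation}
\label{eq:invariant}
V_i(\pi_{it})-u_i(X_{it};\pi_{it})\le(t-1)\kappa_i.
\end{equation}
For $H\subseteq X_{it}$, raise all prices outside $H$ to the prohibitive level.
The cost of keeping $H$ is then at most $t\kappa_i$ and at least
$\pi_{it}(H)-v_i(H)$. At the end of any round, the purchase prices of all held
goods therefore sum to at most $W+T\kappa\le\bar W$.

\emph{Step 2: Some round has small gains.}
At the end of round $t$, let $S_{is}$ consist of the goods in $D_{is}$ that
agent $i$ has held continuously since her turn in round $s$. These sets
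partition her holdings, and $S_{is'}\subseteq H_{is}$ for $s'<s$. By
\eqref{eq:marginal},
\[
f_{is}(S_{is})\le
v_i(S_{i1}\cup\dots\cup S_{is})-v_i(S_{i1}\cup\dots\cup S_{i,s-1})+\kappa_i.
\]
Summing gives
\begin{equation}
\label{eq:account}
\sum_i\sum_{s\le t}f_{is}(S_{is})\le W+T\kappa,
\qquad
\sum_i\sum_{s\le t}b_{is}(S_{is})\le\bar W.
\end{equation}
Let $q^t$ be the posted prices at this time. Unheld goods have price zero. By
\eqref{eq:account}, $q^t(A)$ exceeds the sum of the purchase prices by at most
$\bar W/k$. Consequently,
\begin{equation}
\label{eq:markup}
q^t(A)\le\sum_i\pi_{it}(X_{it})+\bar W/k,
\qquad
\sum_{i}\sum_{s\le T}b_{is}(D_{is})=k\,q^T(A)\le2k\bar W.
\end{equation}

The goods locked at agent $i$'s turn in round $s$ remain in $S_{is}$. Given the
past, their expected value under $f_{is}$ is $F_{is}(2^{-\lambda}\one)$. By
\eqref{eq:account}, $\E\sum_{i,s}F_{is}(2^{-\lambda}\one)\le\bar W$.
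Lemma~\ref{lem:bids} now yields
\[
\E\sum_{i,s}g_{is}\le4\bar W+128\lambda k\bar W+24\lambda T\kappa
\le130\lambda k\bar W.
\]
Fix a round $t$ with $\E\sum_ig_{it}\le130\bar W/k$.

\emph{Step 3: Comparison with the fractional allocation.}
Draw the locking coins in advance, one for each round, agent $i$ and good in
$U_i$. Let $Z$ be the set of goods with at least one successful coin. Goods
belong to $Z$ independently, each with probability at most
$2k^3T2^{-\lambda}\le1/k$. For $Y\subseteq U_i$, inequality
\eqref{eq:invariant} gives
\[
v_i(Y\setminus Z)-q^t(Y)\le V_i(\pi_{it})
\le v_i(H_{it})+g_{it}-\pi_{it}(X_{it})+T\kappa_i.
\]
The sets $H_{it}$ are disjoint, since each is part of what its agent held at
the start of round $t$. Draw $Y_i$ from agent $i$'s lottery, independently of
the coins. Summing over agents and using \eqref{eq:markup}, we obtain
\[
\sum_i\E v_i(Y_i\setminus Z)\le W+131\bar W/k+T\kappa.
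\]
The set $Z$ can be coupled to lie inside one part of a uniformly random
partition of $A$ into $k$ labeled parts. By \eqref{eq:removal} and
Lemma~\ref{lem:sparse}, the left side is at least
$(1-3/k)\min_p\Ly(p)-2\kappa$. Thus $\min_p\Ly(p)-W=O(W/k+T\kappa)$.
\end{proof}

\section{Welfare interpretation}
\label{sec:welfare}

The gap $\Gamma$ is the least total payment, made conditional on taking the
assigned bundles, that induces all agents to accept an allocation at item
prices. We now read the two theorems as statements about this payment after
entry.

\subsection{A guarantee fixed before entry}

\begin{corollary}[Robustness to substitutes entry]
\label{cor:entry}
Let $\Ent$ be any finite population of gross-substitutes entrants.
\begin{enumerate}
\item[(i)] $\Gamma(\M\oplus\Ent)\le C\sigma(\M)\log^{32}(2m)$.
\item[(ii)] If $\kappa(\M)\le\varepsilon W(\M)$ with $0<\varepsilon\le1/2$,
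then
$\Gamma(\M\oplus\Ent)\le
C(\varepsilon\log(1/\varepsilon))^{1/3}\,W(\M\oplus\Ent)$.
\item[(iii)] If an allocation of $\M$ has total regret $\rho$ at prices $p$,
then an allocation of $\M\oplus\Ent$ has total regret at most
$\rho+\sigma(\M)+\Gamma(\M\oplus\Ent)$ at some prices $q\ge p$.
\end{enumerate}
\end{corollary}

\begin{proof}
Such entry leaves both defects unchanged and cannot lower maximal welfare.
This gives (i) and (ii). For (iii), let $\Ly$ and $\Ly'$ belong to the
economies before and after entry. Let $p'$ minimize $\Ly'$, and put
$q=p\vee p'$. Indirect utilities are nonincreasing in prices, so
Lemma~\ref{lem:indirect} gives
\[
\Ly'(q)-\Ly'(p')\le\Ly(q)-\Ly(p')
\le\Ly(p)-\Ly(p\wedge p')+\sigma(\M)\le\rho+\sigma(\M).
\]
The last step uses $\Ly(p\wedge p')\ge W(\M)$. Pair $q$ with an efficient
allocation.
\end{proof}

In (ii), welfare after entry cannot be replaced by incumbent welfare. In
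Example~\ref{ex:lower} the defect stays bounded, while the gap after entry is
nearly the incumbent's whole value $\log(k+1)$.

\subsection{The canonical entrant and nearly additive functions}

In the economy with valuations $v$ and $v^\dagger$, every allocation has
welfare $v(A)$ \citep{Yang2026}. Substitution in the definition of $\Ly$ gives
\begin{equation}
\label{eq:canonical}
\Gamma=\min_p\Bigl\{\max_S\bigl(v(S)-p(S)\bigr)
-\min_S\bigl(v(S)-p(S)\bigr)\Bigr\}.
\end{equation}
Since $v(\varnothing)=0$, the valuation $v$ is uniformly within $\Gamma$ of an
additive function. This special case of Theorem~\ref{thm:uniform} already
gives a classical result.

\begin{corollary}[\citealp{KaltonRoberts1983}]
Let $f:2^A\to\R$ satisfy $f(\varnothing)=0$ and
$|f(S\cup T)-f(S)-f(T)|\le1$ for all disjoint $S,T$. Then $f$ is uniformly
within an absolute constant of an additive function.
\end{corollary}

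\begin{proof}
Subtract a best additive approximation, so that $G=\max_S|f(S)|$ is the
distance in question. Define $v_\pm(X)=\max_{S\subseteq X}(\pm f(S))$. These
valuations are at most $G$ and satisfy the same near-additivity inequality as
$f$. Also $|v_+-v_--f|\le1$.

Let $v$ be either valuation. Every marginal value of a set $I$, under $v$ or
$v^\dagger$, is within $1$ of $v(I)$. Taking $J=\varnothing$ in
\eqref{eq:exchange} gives $\sigma(v),\sigma(v^\dagger)\le2$. By
Theorem~\ref{thm:uniform} and \eqref{eq:canonical},
\[
G\le1+2C\bigl(G/k+4k^2\log k\bigr).
\]
Choosing $k\ge4C$ bounds $G$.
\end{proof}

\section{Relation to existing approximation results}
\label{sec:existing}

\subsection{Other relaxations of exact existence}

\citet{BaldwinKlemperer2019} and \citet{JagadeesanTeytelboym2024} describe
domains on which equilibrium exists exactly. Outside such domains, one can
rely on a large population \citep{Starr1969,AzevedoEtAl2013} or allow supply
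to be perturbed \citep{NguyenVohra2024}. Our bounds keep supply fixed, and they
apply even to two agents with very many goods.

The closest economic antecedent is \citet{RoughgardenEtAl2017}, who ask whether
the benefits of gross substitutes survive approximation. Their Lemma~1 shows
that the integrality gap is small when every valuation is pointwise close to a
gross-substitutes valuation. We assume only that defining inequalities nearly
hold, and we never construct a nearby gross-substitutes valuation. The two
kinds of assumption should not be presumed equivalent. For submodularity,
\citet{ChierichettiEtAl2022} show that passing from approximate inequalities
to pointwise closeness can cost a power of $m$. For additivity the cost is
constant, by \citet{KaltonRoberts1983}; see \citet{FeigeEtAl2020} for improved
constants. We know of no earlier bound of either of our two forms for
approximate substitutes.

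\subsection{Sources of the methods}

The exact version of Lemma~\ref{lem:indirect} is the conjugacy between
substitutes valuations and submodular indirect utilities
\citep{AusubelMilgrom2002,Murota2003}. Step~4 of Lemma~\ref{lem:network} is
Razborov's argument on submodular complexity measures, with an error term.
Randomly shifted grids are a standard tool for transport costs
\citep{IndykThaper2003}. Lemma~\ref{lem:circulation} rests on the localization
theorem \eqref{eq:SRS}.

The auction in Section~\ref{sec:uniform} modifies that of
\citet{KelsoCrawford1982}. Lemma~\ref{lem:bids} is modeled on the way
\citet{KaltonRoberts1983} find a measure below a set function. In place of
their concentrators it uses tree orientations, in the spirit of
\citet{Feige2009}.

\section{Conclusion}
\label{sec:conclusion}

The equilibrium gap exceeds the total exchange defect by at most a
polylogarithmic factor in the number of goods. This remains so after any
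gross-substitutes population enters, and a logarithmic factor cannot be
avoided. If the retention defect is small relative to welfare, then so is the
gap, uniformly in the numbers of goods and agents.

Several questions remain. We have not optimized the exponent $32$, and we do
not know whether $\Gamma=O(\sigma\log(2m))$ always holds. The proof of
Theorem~\ref{thm:main} uses the restriction $|J|\le|I|$ through
Lemma~\ref{lem:indirect}, and we do not know whether $\kappa$ can replace
$\sigma$ in that theorem. We also do not know the best rate in
Theorem~\ref{thm:uniform}. Both theorems are existence results, and we make no
claim about computing the allocations efficiently.

\end{document}
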